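# Perturbed TomoPIV in the Worst Case: Spark and Neighborliness for Three and for Many Cameras

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many particles can be recovered in the worst case from a tomographic projection matrix whose nonzero entries have been perturbed. For three orthogonal cameras, Petra and Schnörr guaranteed the recovery of all nonnegative $(\sigma/3-1)$-sparse vectors, where $\sigma$ is the unknown spark, and they expected $\sigma$ to grow with the resolution. We show that for almost every perturbation, at every resolution $d\ge4$, the spark is $33$ and all nonnegative $11$-sparse vectors are recovered. For independent uniform weights, $11$ is the exact threshold with probability tending to one as $d\to\infty$. For $\ell$ cameras with lattice directions in 3D, we prove that the best threshold sustainable at all resolutions is $2^{\Theta(\ell\log\ell/\log\log\ell)}$. Generic directions attain this order with arbitrarily small perturbations, whereas unperturbed systems stay below $2^{\ell-1}$.

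**AMS Subject Classifications:** 65F22, 68U10, 52C10

**Keywords:** compressed sensing, discrete tomography, nonnegative sparse recovery, spark, neighborly polytopes, TomoPIV

## 1 Introduction

### 1.1 TomoPIV

This work starts from the analysis of *Tomographic Particle Image Velocimetry (TomoPIV)* by Petra and Schnörr [11]. A fluid is seeded with particles and observed by a few cameras. After discretization, the particle intensities form a sparse nonnegative vector $x^*$, which has to be reconstructed from the images $b=Ax^*$.

The camera geometry dictates the zero pattern of $A$. It was observed in [11] that slightly changing the nonzero entries improves reconstruction considerably. The subsequent papers [12, 13] examine this effect for random particle positions. We determine its size for the worst positions.

### 1.2 Compressed Sensing

Let $B$ be a nonnegative matrix without zero columns. We use three measures of its performance, all set to $\infty$ if $\ker B=\{0\}$.

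- $\operatorname{spark}(B)$ is the least number of linearly dependent columns.
- $\kappa(B)$ is the largest $k$ such that every $k$-sparse $x^*\ge0$ is the only nonnegative solution of $Bx=Bx^*$.
- $\kappa_{LP}(B)$ is the largest $k$ such that every $k$-sparse $x^*\ge0$ is the only solution of
$$\min \mathbf 1^\top x,\qquad Bx=Bx^*,\quad x\ge0. \tag{1}$$

Clearly $\kappa\le\kappa_{LP}$. By Donoho and Tanner [4], an underdetermined $B$ has $\kappa_{LP}(B)\ge k\ge1$ exactly when all its columns are distinct vertices of the convex hull of the columns and the origin, and this polytope is outwardly $k$-neighborly.

For the perturbed three-camera matrix $\tilde A$, the guarantee of [11, Thm. 6.2] is
$$\kappa(\tilde A)\ge \operatorname{spark}(\tilde A)/3-1. \tag{2}$$
Khajehnejad, Dimakis, Xu and Hassibi [5] proved a corresponding bound for any constant number of nonzero entries per column. The spark in (2) remained unknown. Growth like $d^2$ in the resolution $d$ is suggested in [11, Sec. 6.1], and the expectation that it grows is repeated in [12, Sec. 4.2].

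The role of the number $\ell$ of directions has been studied for *unperturbed* line sums. Matoušek, Přívětivý and Škovroň [10] showed that suitable directions determine all planar sets of $2^{\Omega(\ell/\log\ell)}$ points. For the least favorable lattice directions, the smallest ambiguous sets have polynomial size [2], with a recent quadratic lower bound [1]. No choice of directions passes the classical limit $2^{\ell-1}$, see Remark 2.2.

### 1.3 Stylized Problem

The voxels are the points of $V_d=\{0,\dots,d-1\}^3$. A system of $\ell$ cameras is a tuple $U=(u_1,\dots,u_\ell)$ of nonzero, pairwise nonparallel vectors in $\mathbb Z^3$. An *$i$-ray* is a line parallel to $u_i$. The matrix $A=A(U,d)$ has a column for each voxel and a row for each ray meeting $V_d$. An entry is $1$ if the voxel lies on the ray, and $0$ otherwise. The matrix of [11] is the case $U=(e_1,e_2,e_3)$.

Each $i$-ray meeting $V_d$ contains a voxel $y$ with $y+u_i\notin V_d$. Hence $A$ has at most $d^2\sum_i\|u_i\|_1$ rows, against $d^3$ columns.

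A *weighting* $\tilde A$ of $A$ is obtained by replacing the ones by arbitrary positive numbers. "Almost every" refers to Lebesgue measure on these numbers. Such a statement holds with probability one for independent uniform perturbations, however small.

### 1.4 Contribution and Organization

After the preliminaries in Section 2, we treat three orthogonal cameras in Section 3. For $d\ge4$, every weighting has spark at most $33$, which disproves the expected growth. Thus (2) never certifies more than $10$ particles. We prove that almost every weighting has spark $33$ and $\kappa\ge11$. In the random model of [11], the value $11$ is exact with probability tending to one (Theorem 3.3).

Our main result concerns many cameras. Put
$$\Lambda(\ell)=\frac{\ell\log\ell}{\log\log\ell}.$$
For all sufficiently large $\ell$ we prove two bounds.

- If $U$ lies outside a certain algebraic hypersurface, then $\kappa(\tilde A)\ge2^{\Lambda(\ell)/7}$ for every $d$ and almost every weighting (Section 4, Theorem 4.6).
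- For every $U$, all $d\ge d_0(U)$ and every weighting, $\kappa_{LP}(\tilde A)<\operatorname{spark}(\tilde A)\le2^{15\Lambda(\ell)}$ (Section 5, Theorem 5.2).

Perturbation therefore raises the worst-case threshold above every exponential function of $\ell$, and we determine the order of the optimal exponent.

### 1.5 Notation

Logarithms are to base $2$ unless indicated, and $\log^+s=\max\{0,\log s\}$. Terms $s\log^+(h/s)$ are read as $0$ for $s=0$. The median of three numbers is written $\operatorname{med}$. For a vector $v$, we write $v=v^+-v^-$ for its decomposition into positive and negative parts, and $I^-(v)$ for the support of $v^-$.

For a finite point set $S$, let $\mathcal N_i(S)$ be the set of $i$-rays meeting $S$, and let $\mathcal N(S)=\bigcup_i\mathcal N_i(S)$. We call $S$ *deficient* if $|\mathcal N(S)|<|S|$.

## 2 Preliminaries

Let $v\ne0$ be a null vector of a weighting $\tilde A$. Then $v^+$ and $v^-$ are distinct and nonzero, and they have the same image. Conversely, $x\ge0$ and $x+v\ge0$ imply $I^-(v)\subseteq\operatorname{supp}x$. If $\ker\tilde A\neq\{0\}$, this gives the familiar relations (cf. [11, Thm. 4.9])
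$$\kappa(\tilde A)=\min_{0\ne v\in\ker\tilde A}|I^-(v)|-1\le\Big\lfloor\frac{\operatorname{spark}(\tilde A)}2\Big\rfloor-1,\qquad \kappa_{LP}(\tilde A)<\operatorname{spark}(\tilde A). \tag{3}$$

The next proposition collects the arguments of [5] and [11] in the form we need.

**Proposition 2.1.**

(a) *If $S\subseteq V_d$ is deficient, then $\operatorname{spark}(\tilde A)\le|S|$ for every weighting.*

(b) *For almost every weighting, the support of each nonzero $v\in\ker\tilde A$ contains a set $S$ with*
$$|S|=|\mathcal N(S)|+1\qquad\text{and}\qquad |I^-(v)|\ge\max_i|\mathcal N_i(S)|\ge\frac{|S|-1}{\ell}.$$

*Proof.* (a) The columns indexed by $S$ are supported on fewer than $|S|$ rows.

(b) Suppose that $T\subseteq V_d$ has no deficient subset. By Hall's theorem, its voxels can be matched to distinct rays through them. The corresponding square minor is a nonzero polynomial in the weights. Hence, for almost every weighting, all such sets $T$ index independent columns.

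It follows that $\operatorname{supp}v$ contains a minimal deficient set $S$, and minimality gives $|S|=|\mathcal N(S)|+1$. Every ray meeting $\operatorname{supp}v$ contains a negative entry of $v$, since the weights are positive. Distinct $i$-rays are disjoint, so $|I^-(v)|\ge|\mathcal N_i(S)|$ for each $i$. □

*Remark 2.2.* The coefficients of the nonzero Laurent polynomial $\prod_i(1-z^{u_i})$ sum to zero along every ray, and at most $2^{\ell-1}$ of them are negative. Thus the unperturbed matrix has $\kappa(A)\le\kappa_{LP}(A)<2^{\ell-1}$ for every $U$ and all large $d$. This is the classical cube construction, see [10].

## 3 Three Orthogonal Cameras

In this section $U=(e_1,e_2,e_3)$.

### 3.1 Spark

The set
$$S_0=\{0,1,2\}^3\ \cup\ \big(\{0,1,2\}\times\{0,1\}\times\{3\}\big)$$
has $33$ points and meets $11+12+9=32$ rays. We show that it is extremal in two respects. Minimizing $|\mathcal N(S)|$ for given $|S|$ is the subject of Lev and Rudnev [8]. Since we also need to control a single projection, we give a direct proof by the standard compression method.

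**Lemma 3.1.** *If $S\subset\mathbb Z^3$ is deficient and $|S|\le34$, then $|S|\ge33$ and $\max_i|\mathcal N_i(S)|\ge12$.*

*Proof.* Translate $S$ into the nonnegative orthant. Compression in direction $i$ moves the points on each $i$-ray to the positions $0,1,2,\dots$ of that ray. It preserves $|S|$ and $|\mathcal N_i(S)|$.

It also does not increase $|\mathcal N_j(S)|$ for $j\ne i$. Indeed, in a plane parallel to $e_i$ and $e_j$, the number of occupied $j$-rays after compression is the largest number of points on an $i$-ray of that plane. At least that many $j$-rays were occupied before.

Each nontrivial compression decreases the sum of all coordinates. We may therefore assume that $S$ is a down-set for the coordinatewise order. Then $|\mathcal N_i(S)|=|\{y\in S:y_i=0\}|$.

Let $a,b,c$ count the nonzero points of $S$ on the three axes, and put $s=a+b+c$. Let $F$ be the number of points with exactly one zero coordinate, and let $I$ be the set of points with none. Then
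$$|S|=1+s+F+|I|,\qquad |S|-|\mathcal N(S)|=|I|-s-2.$$
Deficiency gives $s+3\le|I|\le abc$. Moreover, $F$ is at least the sum of the sizes of the three coordinate projections of $I$.

If $s\le6$, then $abc\le s^3/27\le4s/3\le s+2$, a contradiction.

If $s\ge8$, then $|I|\ge11$. By the Loomis–Whitney inequality [9], the product of the three projection sizes of $I$ is at least $|I|^2$. Hence $F\ge3\cdot11^{2/3}>14$ and $|S|\ge1+8+15+11=35$, again a contradiction.

So $s=7$ and $abc\ge|I|\ge10$. Up to symmetry this forces $(a,b,c)=(2,2,3)$. At least two points of $I$ have third coordinate $3$. After possibly exchanging the first two coordinates, we get $(2,1,3)\in I$, and therefore $|\mathcal N_2(S)|\ge3\cdot4=12$.

The projection of $I$ along $e_2$ has $6$ points. Those along $e_1$ and $e_3$ have at least $10/2=5$ and $\lceil10/3\rceil=4$ points. Thus $|S|\ge1+7+15+10=33$. □

### 3.2 Neighborliness

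We next show that twelve particles defeat the linear program on an open set of weights.

**Lemma 3.2.** *Let $J\subset(0,\infty)$ be a nonempty open interval. There is a nonempty open subset of $J^{99}$ such that, whenever the $99$ weights in the columns $S_0$ lie in it, these columns have a null vector $v$ with $|I^-(v)|=12$ and $\mathbf 1^\top v<0$.*

*Proof.* Define $v'$ on $\{0,1,2\}^3$ by $v'(y)=-2$ if $3$ divides $y_1+y_2+y_3$, and $v'(y)=1$ otherwise. Extend it by zero and put
$$v^0=v'+\tfrac14\,(2,-1,-1)\otimes(1,-1,0)\otimes(-1,0,0,1).$$
Both summands have zero line sums. The second has entries of modulus at most $1/2$, so it changes no sign in $\{0,1,2\}^3$. Hence $v^0$ has support $S_0$, has $9+3=12$ negative entries, and satisfies $\mathbf 1^\top v^0=0$.

Consider all pairs $(B,v)$ with $Bv=0$, where $v\in(\mathbb R\setminus\{0\})^{33}$ and $B$ is a real $32\times33$ matrix vanishing outside the incidence pattern of $\mathcal N(S_0)\times S_0$. In each row we can solve for one chosen entry. These pairs are therefore parametrized, rationally and continuously, by
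$$\theta\in(\mathbb R\setminus\{0\})^{33}\times\mathbb R^{67}.$$
Let $\Delta(\theta)$ be the determinant of the first $32$ columns of $B$.

By Proposition 2.1 and Lemma 3.1, for almost every weighting any $32$ columns of $S_0$ are independent. The null vector of all $33$ columns then has no zero entry. So the rational function $\Delta$ is not identically zero, and it is nonzero on a dense set of parameters.

Let $O$ be the open set of parameters for which all $99$ weights lie in $J$, $|I^-(v)|=12$ and $\mathbf 1^\top v<0$. To see that $O\ne\emptyset$, start with a constant weight in $J$ and the vector $v^0$. Choose $y$ with $v^0(y)>0$. For small $\eta>0$, multiply column $y$ by $1+\eta$ and divide $v^0(y)$ by $1+\eta$.

Now take $\theta\in O$ with $\Delta(\theta)\ne0$, and let $(B,v)$ be the corresponding pair. By Cramer's rule, every matrix sufficiently close to $B$ has a null vector close to $v$. □

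**Theorem 3.3.** *Let $U=(e_1,e_2,e_3)$ and $d\ge4$.*

(a) *Every weighting satisfies $\operatorname{spark}(\tilde A)\le33$ and $\kappa(\tilde A)\le15$.*

(b) *Almost every weighting satisfies $\operatorname{spark}(\tilde A)=33$ and $\kappa(\tilde A)\ge11$.*

(c) *Let the weights be independent and uniform on a nonempty bounded open interval $J\subset(0,\infty)$. There is $p>0$, depending only on $J$, such that*
$$\Pr\big(\kappa(\tilde A)=\kappa_{LP}(\tilde A)=11\big)\ge1-(1-p)^{\lfloor d/4\rfloor^3}.$$

*Proof.* (a) Apply Proposition 2.1(a) to $S_0$, and then (3).

(b) Let $v\neq0$ be a null vector and take $S$ from Proposition 2.1(b). Lemma 3.1 gives $|S|\ge33$, so the spark is $33$. If $|S|\le34$, the lemma also gives $\max_i|\mathcal N_i(S)|\ge12$. If $|S|\ge35$, the same bound follows from $|\mathcal N(S)|=|S|-1\ge34$. Hence $|I^-(v)|\ge12$, and (3) applies.

(c) Let $p$ be the probability of the open set in Lemma 3.2. The volume contains $\lfloor d/4\rfloor^3$ disjoint translates of $S_0$, and their weights are independent. With at least the stated probability, one of them carries a null vector $v$ as in the lemma. Then $v^-$ is $12$-sparse, while $v^+$ has the same image and a smaller sum. So $\kappa_{LP}\le11$, and (b) gives equality almost surely. □

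The experiments of [11] use the model in (c) with $J=(1,1.001)$.

## 4 Many Cameras – A Recovery Guarantee

By Proposition 2.1, it suffices to show that deficient sets are large. We first do so for directions with indeterminate coordinates.

### 4.1 Polynomial Coordinates

Let $K$ be a field, let $r_1,\dots,r_\ell\in K\setminus\{0\}$, and let $\mathcal P=K[t_1,\dots,t_\ell]$. In Sections 4.1–4.3, an $i$-ray is a line in $K(t_1,\dots,t_\ell)^3$ with direction
$$(1,\ t_i,\ r_it_i^2), \tag{4}$$
and $S\subset\mathcal P^3$ is finite and nonempty. From now on, the three coordinates of a point are numbered $j=0,1,2$. The average over $y\in S$ is denoted by $\mathbb E_y$.

Order $\mathbb Z^\ell$ lexicographically, and let $e_1,\dots,e_\ell$ be its unit vectors. Write $y_j[\mu]$ for the coefficient of $t^\mu$ in $y_j$, taken to be zero if $\mu$ has a negative entry. For $y\in S$ put
$$B_j^{>}(y,\mu)=\{z\in S: z_j[\nu]=y_j[\nu]\text{ for all }\nu>\mu\},$$
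and define $B_j^{\ge}(y,\mu)$ likewise with $\nu\ge\mu$. Let
$$p_j(y,\mu)=\frac{|B_j^{\ge}(y,\mu)|}{|B_j^{>}(y,\mu)|},\qquad \alpha_j(y,\mu)=-\log p_j(y,\mu)\ge0.$$
Thus $\alpha_j(y,\mu)$ is the information revealed at $\mu$ when the coefficients of $y_j$ are read in decreasing order. It vanishes unless $\mu$ is one of the finitely many exponents occurring in $S$.

**Lemma 4.1.** *For each $j$ and each $y\in S$, we have $\sum_\mu\alpha_j(y,\mu)\le\log|S|$. Moreover,*
$$\mathbb E_y\sum_\mu\alpha_j(y,\mu)\log^+\frac1{\alpha_j(y,\mu)}\le2\log|S|.$$

*Proof.* The first sum telescopes to $\log\big(|S|/|\{z\in S:z_j=y_j\}|\big)$.

For the second bound, fix $\mu$ and a class $B=B_j^>(y,\mu)$. Let $q_1\ge q_2\ge\cdots$ be the relative sizes of its subclasses $B_j^\ge(\cdot,\mu)$. Only the first subclass can contribute, and only if $1/2<q_1<1$.

In that case put $r=1-q_1$ and $\alpha=-\log q_1$. We have $\alpha\ge r$ and $q_1\alpha\le r\log e\le2r$. Therefore
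$$q_1\alpha\log\frac1\alpha\le2r\log\frac1r\le2\sum_{c\ge2}q_c\log\frac1{q_c}.$$
The right side is at most twice the average of $\alpha_j(\cdot,\mu)$ over $B$. Average over the classes according to their sizes, sum over $\mu$, and use the first bound. □

### 4.2 Information Along a Ray

Two points on an $i$-ray first differ, in their three coordinates, at exponents of the form $\mu$, $\mu+e_i$ and $\mu+2e_i$. This leads us to define
$$W_i(y)=\sum_{\mu\in\mathbb Z^\ell}\operatorname{med}\big(\alpha_0(y,\mu),\ \alpha_1(y,\mu+e_i),\ \alpha_2(y,\mu+2e_i)\big). \tag{5}$$
The median counts only information that is present at two different exponents. The following inequality of Kraft type shows that $W_i$ is nevertheless large at most points of a crowded ray.

**Lemma 4.2.** *Every $i$-ray $L$ satisfies $\sum_{y\in S\cap L}4^{-W_i(y)}\le1$.*

*Proof.* For $y,z\in S\cap L$, we have $y-z=\lambda\,(1,t_i,r_it_i^2)$ with $\lambda=y_0-z_0\in\mathcal P$. The order on $\mathbb Z^\ell$ is translation invariant, so for such points
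$$z\in B_0^>(y,\mu)\iff z\in B_j^>(y,\mu+je_i),$$
and the same holds with $\ge$ in place of $>$.

Split a class $C=L\cap B_0^>(y,\mu)$ into its nonempty parts $C_1,C_2,\dots$ according to the coefficient $z_0[\mu]$. For each $j$, these parts lie in distinct subclasses of one class $B_j^>(y,\mu+je_i)$. Hence $p_j(\cdot,\mu+je_i)$ has a constant value $p_{jc}$ on $C_c$, and $\sum_cp_{jc}\le1$. Put $\rho_c=\operatorname{med}(p_{0c},p_{1c},p_{2c})$. We claim that
$$\sum_c\rho_c^2\le1. \tag{6}$$

For each $c$, at least two indices $j$ satisfy $p_{jc}\ge\rho_c$. This gives $\sum_c\rho_c\le3/2$. Any two such pairs of indices intersect, so also $\rho_c+\rho_{c'}\le1$ for $c\ne c'$.

Let $\rho=\max_c\rho_c$. If $\rho\le1/2$, the sum in (6) is at most $3/4$. Otherwise it is at most
$$\rho^2+(1-\rho)(3/2-\rho)\le\rho+(1-\rho)=1.$$
This proves (6).

Now consider the finitely many $\mu$ for which one of $\mu,\mu+e_i,\mu+2e_i$ occurs in $S$, in decreasing order. Start with the class $S\cap L$. At each $\mu$, pass from the current class to its part $C_c$ with probability $\rho_c^2$, and abort with the remaining probability.

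A point of $L$ is determined by its coordinate $y_0$, so the final classes are singletons. The process ends at $\{y\}$ with probability $4^{-W_i(y)}$, and these events are disjoint. □

### 4.3 A Projection Inequality

Different cameras may use the same information in (5). The next lemma limits this sharing. Its proof uses the heavy–light decomposition of a tree, as in [14].

**Lemma 4.3.** *Fix $y\in S$ and put $w(\mu)=\sum_{j=0}^2\alpha_j(y,\mu)$. For every $h>0$,*
$$\sum_{i=1}^\ell\min\{W_i(y),h\}\le\sum_\mu w(\mu)\Big(3+\log^+\frac h{w(\mu)}\Big).$$

*Proof.* A *cell of depth $i$* is a subset of $\mathbb Z^\ell$ obtained by fixing the first $i$ coordinates. Its weight is $w(Q)=\sum_{\mu\in Q}w(\mu)$. Each cell of depth $i-1$ splits into children of depth $i$. Call one child of maximal weight *heavy*, and call all the others *light*.

The points $\mu,\mu+e_i,\mu+2e_i$ lie in three distinct children of one cell of depth $i-1$. At least two of them therefore lie in light cells of depth $i$. The median of three nonnegative numbers is at most the sum of any two, and each $\alpha_j(y,\nu)$ appears exactly once in (5). Hence $W_i(y)$ is at most the total weight of the light cells of depth $i$.

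Using the subadditivity of $\min\{\cdot,h\}$ and summing over $i$, we obtain
$$\sum_i\min\{W_i(y),h\}\le\sum_{Q\text{ light}}\min\{w(Q),h\}=\sum_{\mu:\,w(\mu)>0}w(\mu)\sum_{\substack{Q\text{ light}\\ Q\ni\mu}}\min\Big\{1,\frac h{w(Q)}\Big\}.$$

Let $Q_0\subset Q_1\subset\cdots$ be the light cells containing $\mu$. The parent of $Q_s$ lies in $Q_{s+1}$ and has weight at least $2w(Q_s)$. Thus $w(Q_s)\ge2^sw(\mu)$, and the inner sum is at most
$$\sum_{s\ge0}\min\Big\{1,\frac{h}{2^sw(\mu)}\Big\}\le\Big\lceil\log^+\frac h{w(\mu)}\Big\rceil+2\le3+\log^+\frac h{w(\mu)}.\qquad\square$$

**Proposition 4.4.** *For the directions (4), every finite nonempty $S\subset\mathcal P^3$ and every $h\ge1$ satisfy*
$$h\Big(\ell-4^h\,\frac{|\mathcal N(S)|}{|S|}\Big)\le3(5+\log h)\log|S|. \tag{7}$$
*In particular, every deficient set has $\log|S|\ge(\frac16-o(1))\Lambda(\ell)$, where the error term depends only on $\ell$.*

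*Proof.* For $W\ge0$ we have $\min\{W,h\}\ge h(1-4^{h-W})$. Summing Lemma 4.2 over all rays gives $\sum_i\sum_{y\in S}4^{-W_i(y)}\le|\mathcal N(S)|$. The left side of (7) is therefore at most $\mathbb E_y\sum_i\min\{W_i(y),h\}$.

By Lemma 4.3 and $w(\mu)\ge\alpha_j(y,\mu)$, this average is at most
$$\sum_{j=0}^2\mathbb E_y\sum_\mu\alpha_j(y,\mu)\Big(3+\log h+\log^+\frac1{\alpha_j(y,\mu)}\Big).$$
Lemma 4.1 now gives (7).

For deficient $S$ and large $\ell$, choose $h=\frac12\log(\ell/\log\ell)$. Then
$$\log|S|\ge\frac{h\ell\,(1-1/\log\ell)}{3(5+\log h)}=\Big(\frac16-o(1)\Big)\Lambda(\ell).\qquad\square$$

### 4.4 Lattice Directions

To return to the voxel grid, we regard a prescribed incidence pattern as a linear system for the points. This type of reduction is used in [10].

**Lemma 4.5.** *For all positive integers $\ell,M$, there are $K,r_1,\dots,r_\ell$ as in Section 4.1 and a nonzero integer polynomial $P$ in $3\ell$ variables with the following property. If $P(U)\ne0$ and $S\subset\mathbb Z^3$ is deficient for $U$ with $|S|\le M$, then some set of $|S|$ points in $\mathcal P^3$ is deficient for the directions (4).*

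*Proof.* Let $\xi_i=(\xi_{i0},\xi_{i1},\xi_{i2})$, $1\le i\le\ell$, be vectors of independent indeterminates. Put
$$t_i=\frac{\xi_{i1}}{\xi_{i0}},\qquad r_i=\frac{\xi_{i0}\xi_{i2}}{\xi_{i1}^2},\qquad K=\mathbb Q(\xi_{i0},r_i:1\le i\le\ell).$$
Then $\xi_i=\xi_{i0}(1,t_i,r_it_i^2)$. The $3\ell$ elements $\xi_{i0},r_i,t_i$ generate $\mathbb Q(\xi)$, so they are algebraically independent. In particular, the $t_i$ are indeterminates over $K$.

For $n\le M$ and any $\ell$ partitions of $\{1,\dots,n\}$, consider the following linear system in points $z^1,\dots,z^n$:
$$(z^a-z^b)\times\xi_i=0\quad\text{whenever $a,b$ share a block of the $i$-th partition}. \tag{8}$$
Consider also each system obtained from (8) by adding $z^a=z^b$ for a single pair $a\ne b$. Let $P$ be the product of all minors of these finitely many systems that are not identically zero. If $P(U)\ne0$, substituting $U$ for $\xi$ preserves all their ranks.

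Now partition $S$ by its $i$-rays, for each $i$. The substituted system (8) has a solution with distinct points, namely $S$. Each added condition $z^a=z^b$ therefore raises the rank, both after substitution and over $\mathbb Q(\xi)$.

A vector space over an infinite field is not a finite union of proper subspaces. Hence (8) has a solution with distinct points over $\mathbb Q(\xi)=K(t_1,\dots,t_\ell)$. Clearing denominators gives $|S|$ points in $\mathcal P^3$ that meet at most $|\mathcal N(S)|$ rays. □

**Theorem 4.6.** *For every sufficiently large $\ell$, there is a nonzero polynomial $P_\ell$ such that every camera system $U$ with $P_\ell(U)\ne0$ has the following property. For every $d$ and almost every weighting of $A(U,d)$,*
$$\kappa(\tilde A)\ge2^{\Lambda(\ell)/7}.$$

*Proof.* Take $P_\ell$ from Lemma 4.5 with $M=\lceil2^{\Lambda(\ell)}\rceil$. By that lemma and Proposition 4.4, every deficient subset of $\mathbb Z^3$ has at least $2^{(1/6-o(1))\Lambda(\ell)}$ points. Proposition 2.1(b) and (3) give
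$$\kappa(\tilde A)\ge\frac{2^{(1/6-o(1))\Lambda(\ell)}-1}{\ell}-1,$$
which exceeds $2^{\Lambda(\ell)/7}$ for large $\ell$. □

*Remark 4.7.* For fixed $\ell$, the proportion of $U\in\{-H,\dots,H\}^{3\ell}$ with $P_\ell(U)=0$ is $O_\ell(1/H)$. The theorem thus covers a set of lattice camera systems of density one.

Large entries in $U$ are unavoidable. By the row count in Section 1.3, a cube of side $1+\sum_i\|u_i\|_1$ is deficient. The entries need not grow with $d$, however, so the number of measurements remains $O_U(d^2)$.

## 5 Many Cameras – The Limit of Perturbation

We now construct small deficient sets for arbitrary directions. A sum of $\ell$ arithmetic progressions, each with $\ell+1$ points and one in each direction, is deficient and has at most $(\ell+1)^\ell$ points.

To save a factor $\log\log\ell$ in the exponent, we let about $\log\log\ell$ directions share one generalized progression. Similar progressions, generated by monomials, occur in the work on transcendental dilates by Konyagin and Łaba [6]; see also [3, 7].

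**Lemma 5.1.** *Let $u_1,\dots,u_g\in\mathbb Z^3\setminus\{0\}$ and $q\ge2$. There are finite sets $T_i\subset\mathbb Z$ with $|T_i|\ge q$ such that*
$$|T_1u_1+\dots+T_gu_g|\le q^9(2g)^{3^{g+1}}.$$

*Proof.* For a positive integer $M$, put
$$G(M)=\Big\{\sum_{\omega\in\{0,1,2\}^g}c_\omega\prod_{i=1}^gu_{i,\omega_i}\ :\ c_\omega\in\{0,\dots,M-1\}\Big\}.$$
Define $T_i(M)$ in the same way with $u_i$ omitted, an empty product being $1$. Sorting the terms by $\omega_i$ gives
$$G(M)=u_{i0}T_i(M)+u_{i1}T_i(M)+u_{i2}T_i(M).$$
Since $0\in T_i(M)$, it follows that
$$|G(M)|\le|T_i(M)|^3,\qquad T_i(M)\,u_i\subseteq G(M)^3. \tag{9}$$
For every positive integer $s$, the set $G(sM)$ is covered by $s^{3^g}$ translates of $G(M)$.

We have $|G(1)|=1$. Also $|G(M)|\ge M$, because at least one of the products is nonzero. Let $M$ be the least power of two with $|G(M)|\ge q^3$. Then $|G(M)|\le2^{3^g}q^3$.

Set $T_i=T_i(M)$. By (9), $|T_i|\ge q$ and $\sum_iT_iu_i\subseteq G(gM)^3$. The last set has at most $\big((2g)^{3^g}q^3\big)^3$ elements. □

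**Theorem 5.2.** *For every sufficiently large $\ell$ and every system $U$ of $\ell$ cameras, there is $d_0(U)$ such that, for $d\ge d_0(U)$, every weighting of $A(U,d)$ satisfies*
$$\kappa(\tilde A)\le\kappa_{LP}(\tilde A)<\operatorname{spark}(\tilde A)\le2^{15\Lambda(\ell)}.$$

*Proof.* Put
$$q=\ell+1,\qquad g=\Big\lfloor\log_3\frac{\log q}{(\log\log q)^2}\Big\rfloor.$$
Then $g\sim\log\log\ell/\log3$ and $3^{g+1}\log(2g)=o(\log q)$. Divide the directions into $\lceil\ell/g\rceil$ groups of size at most $g$, apply Lemma 5.1 to each group, and let $S=\sum_{i=1}^\ell T_iu_i$.

Every ray meeting $S$ contains at least $q$ of its points. Hence $|\mathcal N(S)|\le\ell|S|/q<|S|$. The size of a sumset is at most the product of the sizes of its summands, so
$$\log|S|\le\lceil\ell/g\rceil\big(9\log q+3^{g+1}\log(2g)\big)=(9\log3+o(1))\Lambda(\ell).$$
Here $9\log3<15$. For large $d$, a translate of $S$ lies in $V_d$. Proposition 2.1(a) and (3) complete the proof. □

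**Corollary 5.3.** *Let $\ell(k)$ be the least number of cameras for which some fixed system $U$ admits, at every resolution $d$, a weighting with $\kappa\ge k$. As $k\to\infty$,*
$$\ell(k)=\Theta\Big(\frac{\log k\,\log\log\log k}{\log\log k}\Big).$$
*Without perturbation, more than $\log k$ cameras are necessary.*

*Proof.* The bound $(\ell+1)^\ell$ at the start of this section shows that $\ell(k)\to\infty$. Theorems 4.6 and 5.2 then give $\Lambda(\ell(k))=\Theta(\log k)$, and we invert $\Lambda$. The last statement follows from Remark 2.2. □

## 6 Conclusion and Further Work

For a fixed camera system, no weighting makes the worst-case recovery threshold grow without bound as the resolution increases. With three orthogonal cameras, independent uniform perturbation raises it from the unperturbed value $3$ of [11] to exactly $11$, with probability tending to one. With many generic lattice directions, perturbation raises it from at most $2^{\ell-1}$ to $2^{\Theta(\ell\log\ell/\log\log\ell)}$.

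These results concern exact data, and we make no claim about stability under noise. We also leave three questions open:

- Can specially designed weights for three cameras achieve one of the values $12,\dots,15$?
- What is the leading constant in the exponent for many cameras?
- Does the same growth hold for coplanar cameras? The median in (5) needs three coordinates, so our proof does not cover them.
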